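\documentclass[a4paper]{article}
\usepackage[british]{babel}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\DPLLTh{\textsf{DPLL}($\mathcal T$)}
\newcommand\LKThp[1][\mathcal T]{\textsf{LK}$^p$($#1$)}
\newcommand\Z{\mathbb Z}
\newcommand\Q{\mathbb Q}
\newcommand\R{\mathbb R}
\newcommand\Unb{\mathsf{Unb}}
\newcommand\NPpoly{\mathsf{NP}/\mathsf{poly}}
\newcommand\PSPACE{\mathsf{PSPACE}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Counting the theory calls of \DPLLTh\ with new polynomial atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sequent calculus \LKThp\ of~\cite{FLM} simulates \DPLLTh\ by means of cuts and of calls to a black-box theory solver. We ask how many calls a refutation needs when propositional reasoning is free and cuts may introduce new polynomial atoms. Further function symbols and definitions of new arithmetic variables are not allowed.

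Over the integers, we give unsatisfiable sets of $O(n)$ clauses that need $2^{\Omega(n)}$ calls. The bound is unconditional, and optimal up to the constant in the exponent. The new atoms may be equations, inequalities and congruences with constant modulus, of any degree and any size. The solver may be an oracle for Hilbert's tenth problem.

Over the reals, we give sets of $O(n)$ clauses with linear atoms whose refutations have size $2^{\Omega(\sqrt n)}$ when polynomials are written as sums of monomials. This bound is also unconditional, and it allows a complete solver for real closed fields.

Two upper bounds explain why the real atoms have to be restricted. For linear inputs, polynomially many calls always suffice, either with atoms of polynomial degree or with atoms given by circuits of polynomial size. For non-linear inputs and unrestricted atoms, a superpolynomial lower bound would imply $\PSPACE\not\subseteq\NPpoly$.
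\end{abstract}

\tableofcontents

\newpage
\section{Counting calls to integer arithmetic}\label{sec:Z}

This section proves that no choice of polynomial atoms avoids exponentially many calls to integer arithmetic.

Farooque, Lengrand and Mahboubi~\cite{FLM} simulate the learning and backjumping rules of \DPLLTh~\cite{NOT} by cuts. Their size measure leaves out the branches that justify the learnt clauses. We count the theory calls in the whole proof, those branches included. This is the part of the cost that no improvement of the propositional engine can remove.

If only the atoms of the input may be used, this number is known to be exponential. The diamond formulae~\cite{SSB} are the usual example, and Hadarean, Horn and King~\cite{HHK} give a general criterion. The standard remedy is to create new atoms, as splitting on demand~\cite{BNOT} and incremental linearisation~\cite{CGIRS} do. Robere, Kolokolova and Ganesh~\cite{RKG} show how much strength new literals can add to resolution modulo a theory. We know of no earlier unconditional bound on the number of calls that allows new non-linear atoms. Counting only the non-propositional steps of a proof with arbitrary cuts is an idea used by Hrube\v s for modal logics~\cite{Hru}.

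The difficulty is that neither the atoms nor the solver are limited in complexity. We use only one weakness of polynomials: when the variables have very different magnitudes, the sign of a polynomial is a parity of the signs of its variables. In real algebra this is the basic example of a \emph{fan}~\cite{ABR}. We then make number theory impose a constraint on those signs that parities describe badly.

\subsection{Preliminaries: theory calls and theory lemmas}

\begin{definition}[Atoms and lemmas]
Let $\mathcal T$ be $\Z$ or $\R$. An \emph{arithmetic atom} is $P>0$ or $P=0$, where $P$ is a polynomial with integer coefficients. Over $\Z$ we also allow $P\equiv0\pmod m$ for each positive integer $m$. Clauses are built from arithmetic atoms and propositional variables.

A \emph{$\mathcal T$-lemma} is a clause of arithmetic literals that is true at every point with coordinates in $\mathcal T$.

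An \emph{assignment} gives truth values to atoms and propositional variables, without regard to their meaning. A finite set $\Lambda$ of $\mathcal T$-lemmas \emph{refutes} a clause set $\phi$ if no assignment satisfies $\phi\cup\Lambda$.
\end{definition}

Lemmas may mention variables that do not occur in $\phi$. Replacing these by $0$ gives another refutation, no larger, so we assume that there are none. The definition does not cover the addition of defining constraints for new arithmetic variables, terms such as $|x|$ or $x\bmod y$, or the indexed roots of~\cite{JdM}.

We recall what we need of \LKThp. Two of its rules close a branch by calling the solver on a set of literals, which must be inconsistent in $\mathcal T$. Its other rules are those of a focused propositional sequent calculus. The \emph{analytic cut} splits on an atom of the sequent. The \emph{general cut} derives $\Gamma\vdash$ from $\Gamma,l_1,\ldots,l_k\vdash$ and $\Gamma,l_1^\perp\vee\cdots\vee l_k^\perp\vdash$.

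\begin{lemma}[Calls and lemmas]\label{lem:calls}
If $\phi\vdash$ has a proof in \LKThp\ with cuts on arbitrary quantifier-free formulae and with $m$ distinct theory calls, then at most $m$ lemmas refute $\phi$. Conversely, if $m$ lemmas refute $\phi$, then $\phi\vdash$ has a proof with general and analytic cuts and $m$ calls.
\end{lemma}
\begin{proof}
A call on a set containing complementary literals is propositionally sound. In any other call the arithmetic literals are already inconsistent, so their negations form a lemma. All the rules are sound for any assignment that satisfies these lemmas.

Conversely, introduce each lemma by a general cut and close the left premiss by one call. Then split on all atoms. Every branch falsifies a clause, and is closed without a call by focusing on that clause.
\end{proof}

The same argument applies to any solver that works by propositional reasoning from its input and from $\mathcal T$-lemmas.

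\begin{definition}[Balance]
For even $n$, a vector of $\{\pm1\}^n$ is \emph{balanced} if its sum is $0$. We identify $+1$ with true and $-1$ with false.

We write $\Unb(l_1,\ldots,l_n)$ for the usual clausal encoding of a linear-size circuit testing that the truth values of $l_1,\ldots,l_n$ are not balanced. It has $O(n)$ clauses of at most three literals. Its auxiliary propositional variables can be set so as to satisfy it exactly when the test succeeds.
\end{definition}

\subsection{Pell equations and their signs}

\begin{definition}[The clause set $\Phi_n$]
Let $n=4d$, where $d$ is a power of two. The clause set $\Phi_n$ has integer variables $a$, $w$ and $u_i,v_i$ for $1\le i\le n$. It consists of the unit clauses
\[
a>n+1,\qquad u_i^2-(a^2-1)v_i^2=1\quad(1\le i\le n),\qquad u_1+\cdots+u_n=(a-1)w,
\]
together with $\Unb(u_1>0,\ldots,u_n>0)$.
\end{definition}

For an integer $a\ge2$, put $\delta=a^2-1$ and $\varepsilon=a+\sqrt\delta$. The next lemma is a classical tool in the work on Hilbert's tenth problem~\cite{Dav}.

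\begin{lemma}[Signs are residues]\label{lem:pell}
Every integer solution of $u^2-\delta v^2=1$ satisfies $u\ne0$ and $u\equiv\sgn u\pmod{a-1}$.
\end{lemma}
\begin{proof}
The solutions are given by $u+v\sqrt\delta=\pm\varepsilon^k$ with $k\in\Z$~\cite{Dav}. So $|u|$ is a term of the positive sequence $t_0=1$, $t_1=a$, $t_{k+1}=2at_k-t_{k-1}$. By induction, all its terms are $1$ modulo $a-1$.
\end{proof}

\begin{corollary}
$\Phi_n$ is unsatisfiable over $\Z$.
\end{corollary}
\begin{proof}
The unit clauses imply that $a-1$ divides $\sum_i\sgn u_i$. This sum has absolute value at most $n<a-1$, so it is $0$.
\end{proof}

We view $\{\pm1\}^n$ as a vector space over $\mathbb F_2$, with coordinatewise multiplication as its addition.

\begin{lemma}[Atoms are parities]\label{lem:parity}
Take any finite set of arithmetic atoms in the variables of $\Phi_n$ that includes the atoms of $\Phi_n$. There are assignments $\alpha_r$ to these atoms, for $r\in\{\pm1\}^n$, such that:
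\begin{enumerate}
\item if $r$ is balanced, then $\alpha_r$ is the evaluation at an integer point;
\item if $r$ is not balanced, then $\alpha_r$ extends to an assignment satisfying $\Phi_n$;
\item for each literal, the set of $r$ such that $\alpha_r$ falsifies it is empty or an affine subspace.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $M\ge1$ be a common multiple of the moduli in the given atoms. Fix for $a$ a multiple of $M$ greater than $n+1$. Substitute
\begin{equation}\label{eq:param}
u_i=\frac{\tau_i+\tau_i^{-1}}2,\qquad
v_i=\frac{\tau_i-\tau_i^{-1}}{2\sqrt\delta},\qquad
w=\frac{u_1+\cdots+u_n}{a-1}.
\end{equation}
Each of the given polynomials becomes a Laurent polynomial in $\tau_1,\ldots,\tau_n$ with real coefficients. Choose a vector $b$ of positive integers such that $\beta\mapsto\langle\beta,b\rangle$ is injective on the finitely many exponent vectors that occur. For a large integer $K$, let $x(r)$ be the point given by~\eqref{eq:param} with
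\[
\tau_i=r_i\,\varepsilon^{\,4Kb_i+1-r_i}.
\]
Each $\tau_i$ is an element of $\Z[\sqrt\delta]$ of norm $1$. Hence $u_i$ and $v_i$ are integers, $\tau_i=u_i+v_i\sqrt\delta$, and $\sgn u_i=r_i$. The coordinate $w$ is rational. All the unit clauses in the definition of $\Phi_n$ hold at $x(r)$.

Let $\alpha_r$ evaluate equations and inequalities at $x(r)$. Let it evaluate congruences at the fixed residues
\begin{equation}\label{eq:res}
a\equiv0,\qquad u_i\equiv1,\qquad v_i\equiv0,\qquad w\equiv-n\pmod M .
\end{equation}
Property~2 is then immediate.

For property~1, note that $\varepsilon^2=2a\varepsilon-1\equiv-1$ modulo $M\Z[\sqrt\delta]$. So $\tau_i\equiv1$ for both values of $r_i$, that is, $u_i\equiv1$ and $v_i\equiv0\pmod M$. If $r$ is balanced, then $w$ is an integer by Lemma~\ref{lem:pell}, and $(a-1)w=\sum_iu_i$ gives $w\equiv-n$. Thus $x(r)$ is an integer point with the residues~\eqref{eq:res}.

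For property~3, we have $|\tau^\beta|=\varepsilon^{4K\langle\beta,b\rangle+O(1)}$, where the error is bounded independently of $K$ and $r$. For large $K$, each non-zero Laurent polynomial therefore has one term $c\tau^\beta$ that outweighs the sum of the others for all $r$. Its sign at $x(r)$ is $\sgn(c)\prod_ir_i^{\beta_i}$. So the truth value of an inequality is an affine function of $r$, and those of equations and congruences are constant.
\end{proof}

\subsection{Lower bound}

It remains to bound the number of affine subspaces needed to cover the unbalanced vectors while avoiding the balanced ones. Such covers are studied in~\cite{CS} as DNFs of parities. We use a case of Olson's theorem~\cite{Ols}: \emph{if $d$ is a power of two, then every sequence of $c+d$ elements of $(\Z/2)^c\times\Z/d$ has a non-empty subsequence with sum zero.}

\begin{theorem}\label{th:Z}
Every set of $\Z$-lemmas that refutes $\Phi_n$ has at least $(4/3)^{n/4}/(n+1)$ members.
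\end{theorem}
\begin{proof}
Let $\Lambda$ refute $\Phi_n$, and apply Lemma~\ref{lem:parity} to the arithmetic atoms of $\Phi_n\cup\Lambda$. For $C\in\Lambda$, let $V_C$ be the set of $r$ such that $\alpha_r$ falsifies $C$. By the three properties, $V_C$ contains no balanced vector, every unbalanced vector lies in some $V_C$, and $V_C$ is empty or an affine subspace.

Call $r$ \emph{heavy} if it has exactly $3d$ positive coordinates. Suppose that $V_C$ contains a heavy $r$ and has codimension $c$. There are $h_1,\ldots,h_n\in(\Z/2)^c$ such that flipping the coordinates of $r$ in a set $I$ gives a vector of $V_C$ exactly when $\sum_{i\in I}h_i=0$.

We claim that $c\ge d$. Otherwise $c+d\le2d-1$. Apply Olson's theorem to the elements $(h_i,1)$, for $2d-1$ positive coordinates $i$ of $r$. We get a non-empty set $I$ of them with $\sum_{i\in I}h_i=0$ and with size divisible by $d$, hence equal to $d$. Flipping $I$ gives a balanced vector of $V_C$, which is impossible.

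Now draw the $r_i$ independently, each positive with probability $3/4$. In an affine subspace of codimension $c$, some $c$ coordinates are determined by the others, so the subspace has probability at most $(3/4)^c$. The heavy vectors have probability at least $1/(n+1)$, because $3d$ is the most likely number of positive coordinates. Hence $|\Lambda|\,(3/4)^d\ge1/(n+1)$.
\end{proof}

\begin{corollary}
Every proof of $\Phi_n\vdash$ in \LKThp[\Z], with cuts on arbitrary quantifier-free formulae, makes $2^{\Omega(n)}$ distinct theory calls.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:calls} and Theorem~\ref{th:Z}.
\end{proof}

\begin{remark}
An unsatisfiable clause set with $N$ arithmetic atoms is refuted by at most $2^N$ lemmas, one for each inconsistent assignment to those atoms. Since $\Phi_n$ has $2n+2$ arithmetic atoms, the bound is optimal up to the constant in the exponent.
\end{remark}

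\section{Counting calls to real arithmetic}\label{sec:R}

This section proves a lower bound over $\R$, for inputs whose atoms are linear. The new atoms must have low degree, or else be charged for their monomials. Section~\ref{sec:up} shows that such a restriction is necessary.

The obstacle is the strength of a single call. Deciding a conjunction of quadratic literals is already $\mathsf{NP}$-hard, so we cannot expect to break a lemma into a few elementary steps. We leave the lemmas whole and simplify their atoms instead, until the refutation becomes a circuit of depth three that tests balance.

The clause sets are a real-valued form of Tseitin's formulae on expanders~\cite{Urq}. Hiding variables behind selectors, to prepare a random restriction, is familiar from relativisation~\cite{DR}.

\subsection{Preliminaries: flows on expanders}

Fix $\eta>0$ and an infinite family of simple $3$-regular graphs in which every set $U$ of at most half the vertices has at least $\eta|U|$ outgoing edges. Explicit families exist~\cite{HLW}. Let $G=(V,E)$ be one of these graphs, with $n$ vertices, and orient its edges.

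A \emph{flow} is a vector of $\R^E$. Its \emph{divergence} at a vertex is the outflow minus the inflow. Flows whose divergence is zero everywhere are \emph{circulations}. On a connected graph, every vector with sum $0$ is the divergence of some flow.

\begin{definition}[The clause set $\Theta_G$]
Each edge $e$ has real variables $z_{e,0},z_{e,1},z_{e,2}$ and propositional variables $y_{e,0},y_{e,1},y_{e,2}$. Each vertex $v$ has a propositional variable $b_v$. The set $\Theta_G$ consists of:
\begin{itemize}
\item $y_{e,0}\vee y_{e,1}\vee y_{e,2}$, for each edge $e$;
\item for each vertex $v$ with edges $e_1,e_2,e_3$, all $j_1,j_2,j_3$ and each $\gamma=\pm1$, the two clauses expressing
\[
y_{e_1,j_1}\wedge y_{e_2,j_2}\wedge y_{e_3,j_3}\wedge(b_v=\gamma)\ \Rightarrow\
n\gamma-1<n\sum_{i=1}^3\pm z_{e_i,j_i}<n\gamma+1,
\]
where the sign is $+$ for the edges that leave $v$;
\item $\Unb((b_v)_{v\in V})$.
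\end{itemize}
\end{definition}

There are $O(n)$ clauses of bounded length, and they are unsatisfiable over $\R$. Indeed, choosing for each edge a variable $z_{e,j}$ with $y_{e,j}$ true gives a flow whose divergence at $v$ differs from $b_v$ by less than $1/n$. Summing over $v$ gives $|\sum_vb_v|<1$, so $b$ is balanced.

\begin{definition}[Sizes]
The \emph{length} of a clause set is its number of literal occurrences. Its \emph{expanded size} is its length plus the number of distinct monomials in its atoms. Coefficients and exponents are not counted.
\end{definition}

\subsection{Making the atoms local}

\begin{lemma}[Atoms are local]\label{lem:local}
Take a set of at most $S$ arithmetic atoms in the variables of $\Theta_G$ that includes those of $\Theta_G$. Suppose that one variable of each edge can be set to $0$ so that every remaining monomial involves at most $D$ edges. Put
\[
k=\lceil4D+8\ln S\rceil+1,\qquad j=\lceil2k/\eta\rceil,
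\]
and suppose that $j\le n/2$. Then there are assignments $\alpha_c$ to these atoms, for $c\in\{\pm1\}^V$, such that:
\begin{enumerate}
\item if $c$ is balanced, then $\alpha_c$ is the evaluation at a real point;
\item if $c$ is not balanced, then $\alpha_c$ extends to an assignment satisfying $\Theta_G$;
\item the value of each atom under $\alpha_c$ depends on at most $j$ coordinates of $c$.
\end{enumerate}
\end{lemma}
\begin{proof}
Set the given variables to $0$. Polynomials that become zero have a constant sign and need no further attention. We proceed in four steps.

\begin{itemize}
\item Leading coefficients.

For each edge, independently and uniformly, call one of the two remaining variables \emph{large} and the other \emph{selected}. Given a polynomial $P$, go through the edges in a fixed order. At each edge, replace the current polynomial by its leading coefficient in the large variable of that edge. The result is a non-zero polynomial $Q_P$ in the selected variables.

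Call an edge a \emph{trial} if one of its variables occurs in the current polynomial when its turn comes, and a \emph{hit} if its large variable does. Given the past, a trial is a hit with probability at least $1/2$. There are at most $D$ hits, because some monomial of $P$ contains the large variables of all of them. Since $D\le k/4$, Hoeffding's inequality bounds the probability of $k$ or more trials by $e^{-k/8}<1/S$.

Every variable of $Q_P$ belongs to a trial. We can therefore fix the choices so that, for every $P$, the set $K_P$ of edges occurring in $Q_P$ has at most $k$ elements.

\item Real points.

We regard the selected variables as a flow. For each balanced $c$, fix a flow $f_c$ with divergence $c$. Choose a flow $\omega$ with all $|\omega_e|<1/(3n)$ such that $Q_P(f_c+\omega)\ne0$ for all $P$ and all balanced $c$. Then
\[
Q_{P,c}(\zeta)=Q_P(\zeta+f_c+\omega)
\]
is a non-zero polynomial on the space of circulations. Let $Q^*_{P,c}$ be its homogeneous part of highest degree. Choose a circulation $\zeta_0$ at which no $Q^*_{P,c}$ vanishes. For large $T$, every $Q_{P,c}(T\zeta_0)$ has the sign of $Q^*_{P,c}(\zeta_0)$.

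Let $x(c)$ give the selected variables the values $T\zeta_0+f_c+\omega$. Give the large variables sufficiently large positive values, chosen successively from the last edge to the first. Then
\[
\sgn P(x(c))=\sgn Q^*_{P,c}(\zeta_0)\qquad\text{for all $P$ and all balanced $c$.}
\]

\item Locality.

Let $J_P$ be the union of the components of $G-K_P$ that have at most $n/2$ vertices. By expansion, $|J_P|\le2k/\eta\le j$. The other vertices form a single component.

Suppose that two balanced vectors $c,c'$ agree on $J_P$. Then $c-c'$ has sum $0$ on every component of $G-K_P$, so it is the divergence of a flow $g$ that vanishes on $K_P$. The circulation $\zeta'=f_c-f_{c'}-g$ agrees with $f_c-f_{c'}$ on $K_P$. Hence $Q_{P,c}(\zeta)=Q_{P,c'}(\zeta+\zeta')$. A translation does not change the part of highest degree, so $P$ has the same sign at $x(c)$ and $x(c')$.

\item Assignments.

Let $c$ be arbitrary. Since $|J_P|\le n/2$, some balanced $c'$ agrees with $c$ on $J_P$. Let $\alpha_c$ evaluate the atoms with polynomial $P$ at $x(c')$. By locality, the choice of $c'$ does not matter. This gives properties~1 and~3.

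For property~2, make $y_{e,i}$ true exactly when $z_{e,i}$ is selected, and put $b=c$. At a vertex $v$, only the two inequalities on the selected variables with $\gamma=c_v$ are required. For these, $K_P$ consists of the edges at $v$, so $v\in J_P$ and $c'_v=c_v$. They hold at $x(c')$, because the divergence of $\omega$ at $v$ has absolute value less than $1/n$.\qedhere
\end{itemize}
\end{proof}

\subsection{Lower bound}

We use a consequence of the satisfiability coding lemma of Paturi, Pudl\'ak and Zane~\cite{PPZ}: \emph{a CNF in $n$ variables with clauses of length at most $j$ has at most $2^{n-s/j}$ solutions that each have $s$ or more non-solutions among their Hamming neighbours.}

\begin{theorem}\label{th:R}
There is $\lambda>0$, depending only on $\eta$, such that the following holds. Let a set $\Lambda$ of $\R$-lemmas refute $\Theta_G$, and let $\Theta_G\cup\Lambda$ have length $S$ and expanded size $M$.
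\begin{enumerate}
\item If all atoms have degree at most $D$, then $(D+\log S)\log S\ge\lambda n$.
\item Whatever the degrees, $M\ge2^{\lambda\sqrt n}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We prove the first inequality under the weaker hypothesis on $D$ made in Lemma~\ref{lem:local}. We have $j=O(D+\log S)$, so there is nothing to prove if $j>n/2$. Otherwise take the assignments $\alpha_c$ of that lemma.

For $C\in\Lambda$, the set $V_C$ of those $c$ for which $\alpha_c$ falsifies $C$ is defined by a CNF with clauses of length at most $j$. It contains no balanced vector. A vector with $n/2+1$ positive coordinates has more than $n/2$ balanced neighbours, so $V_C$ contains at most $2^{n-n/(2j)}$ such vectors. There are at least $2^n/(2n+2)$ of them, and each lies in some $V_C$. As $S\ge n$ and $S\ge|\Lambda|$, we obtain
\[
4S^2\ge(2n+2)|\Lambda|\ge2^{n/(2j)},
\]
which gives the first claim.

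For the second, set a random variable of each edge to $0$. A monomial involving more than $D=\lceil\log_{3/2}M\rceil$ edges survives with probability less than $1/M$. So some choice removes all such monomials. The inequality just proved, with this $D$ and with $S\le M$, gives $\log^2M=\Omega(n)$.
\end{proof}

In particular, for every fixed $\gamma<1$, atoms of degree at most $n^\gamma$ leave the length at $2^{n^{\Omega(1)}}$, however they are represented. By Lemma~\ref{lem:calls} and its proof, both bounds apply to the theory calls of any proof in \LKThp[\R] with quantifier-free cuts.

\section{Encoding real arithmetic in few lemmas}\label{sec:up}

This section shows what real atoms can do when they are no longer charged for their monomials. We build sets of lemmas that depend only on the atoms of the input, and not on its clauses.

The plan is to have one atom for each gate of a circuit that checks consistency. That circuit cannot simply read the signs of the input polynomials, since at widely separated magnitudes only parities of signs are atoms. Instead it reads a description of a whole affine family of sign vectors, and checks that all of them are consistent.

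\begin{definition}[Complete sets of lemmas]
Given polynomials $p_1,\ldots,p_N$, we always include the lemmas $\neg(p_i>0)\vee\neg(p_i=0)$. An assignment satisfying them determines a \emph{sign vector} $s\in\{-1,0,1\}^N$. A sign vector is \emph{realisable} if it is $(\sgn p_i(x))_i$ for some real point $x$.

A set of $\R$-lemmas is \emph{complete} for $p_1,\ldots,p_N$ if every assignment that satisfies it has a realisable sign vector.
\end{definition}

A complete set refutes every $\R$-unsatisfiable clause set whose arithmetic atoms are among the $p_i>0$ and $p_i=0$.

\subsection{Preliminaries: layers of linear forms}

Let $p_1,\ldots,p_N$ be affine forms with integer coefficients, of total bit size $L$. We may assume that $p_1=1$. In this subsection we homogenise them, so that $p_1$ becomes a new coordinate. This does not change which sign vectors with $s_1=1$ are realisable.

There is $\kappa\ge1$, of bit size polynomial in $L$, with the following property. For every point $x$ and every index set $J$, there is a point $x'$ such that
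\begin{equation}\label{eq:kappa}
p_j(x')=0\quad(j\in J),\qquad |p_i(x')-p_i(x)|\le\kappa\max_{j\in J}|p_j(x)|\quad(1\le i\le N).
\end{equation}
To see this, solve for $x-x'$ by Cramer's rule, using a largest non-singular submatrix of the rows in $J$. Grouping the forms into layers by magnitude, as we now do, is an idea from linear programming~\cite{VY}.

\begin{definition}[Layered graphs]
A \emph{signed graph} is a set $H$ of triples $(i,j,\sigma)$ with $1\le i,j\le N$ and $\sigma=\pm1$. A sign vector $s$ \emph{fits} $H$ if $s_is_j=\sigma$ for all $(i,j,\sigma)\in H$, and $(i,i,1)\in H$ whenever $s_i\ne0$. We then regard $H$ as an undirected graph on the support of $s$.

We call $H$ \emph{layered} if some $s$ fits it and its components can be listed as $K_1,\ldots,K_t$ so that, for each $l$, some point $x^l$ satisfies
\[
\sgn p_i(x^l)=s_i\quad(i\in K_l),\qquad p_j(x^l)=0\quad(j\notin K_1\cup\cdots\cup K_l).
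\]
\end{definition}

\begin{lemma}[Soundness of layers]\label{lem:sound}
Every sign vector that fits a layered graph is realisable. Whether $H$ is layered can be decided in time polynomial in $L$.
\end{lemma}
\begin{proof}
Two vectors that fit $H$ differ by changing the signs of whole components. So each of them is realised by $\sum_l\pm\xi^lx^l$, for suitable signs and small $\xi>0$. For the same reason, the choice of $s$ in the definition does not matter.

A fitting vector, if there is one, is found by propagation. Linear programming tests whether a component can come next in the list. A component that can come next still can after others have been listed, so the list can be built greedily.
\end{proof}

\begin{lemma}[Layers of a point]\label{lem:layers}
Evaluate the $p_i$ at a point $x$. Let $\mu>0$ be at most every non-zero $p_i^2$, let $0<\theta\le1/(9\kappa)$, and put
\[
u_{ij}=\frac{p_ip_j}{p_i^2+p_j^2+\mu},\qquad H_\theta=\{(i,j,\sigma)\mid\sigma u_{ij}\ge\theta\}.
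\]
Then $H_\theta$ is layered, and the sign vector of $x$ fits it.
\end{lemma}
\begin{proof}
For non-zero $p_i,p_j$, let $\rho\le1$ be the ratio of the smaller absolute value to the larger. Then $\rho/3\le|u_{ij}|\le\rho$. So the required loops are present and the sign vector fits. Adjacent indices have $\rho\ge\theta$, and non-adjacent ones have $\rho<3\theta$.

Since $9\theta^2\le\theta$, an index whose magnitude lies between those of two adjacent indices is adjacent to one of them. The components therefore occupy disjoint intervals of magnitudes. List them by decreasing magnitude, and obtain $x^l$ from~\eqref{eq:kappa} with $J$ the complement of $K_1\cup\cdots\cup K_l$. For $i\in K_l$, the value of $p_i$ moves by at most $3\theta\kappa|p_i|<|p_i|$, so it keeps its sign.
\end{proof}

\subsection{Linear inputs}

\begin{theorem}\label{th:lin}
Affine forms of total bit size $L$ have a complete set of $\R$-lemmas of length $L^{O(1)}$. One can moreover require either of the following:
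\begin{enumerate}
\item all atoms have degree $L^{O(1)}$;
\item all atoms are given by division-free arithmetic circuits, and the whole set is computed in time $L^{O(1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For a rational function $F$ written as $P/P'$, the atom $F>0$ stands for $PP'>0$. A \emph{guard} is a conjunction of literals. To state a clause under a guard, we add the negations of those literals to it.

\begin{itemize}
\item Counting the zeros.

Let $e_z$ be the $z$-th elementary symmetric polynomial in $p_1^2,\ldots,p_N^2$, with $e_0=1$ and $e_{N+1}=0$. For $1\le z\le N$, let $\Gamma_z$ be the guard $e_z>0\wedge\neg(e_{z+1}>0)$. We include the lemmas $p_1>0$, $e_1>0$ and $\neg(e_{N+1}>0)$. Every assignment satisfying them satisfies some $\Gamma_z$.

At a real point, $\Gamma_z$ says that exactly $z$ forms are non-zero. Then
\[
\mu=e_z/e_{z-1}=\Bigl(\sum_{p_i\ne0}p_i^{-2}\Bigr)^{-1}
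\]
meets the hypothesis of Lemma~\ref{lem:layers}. For each $z$ we use this $\mu$ to define the rational functions $u_{ij}$. Their values lie in $[-1/2,1/2]$. No denominator below vanishes under $\Gamma_z$.

\item Finding a gap.

Take an integer $h=L^{O(1)}$ with $2^h\ge9\kappa$, and put $\theta_k=2^{-h-2k}$ for $0\le k\le N^2$. The intervals $W_k=(\theta_k/2,2\theta_k)$ are disjoint. The condition $|u_{ij}|\in W_k$ is the atom $(u_{ij}^2-\theta_k^2/4)(4\theta_k^2-u_{ij}^2)>0$. Under $\Gamma_z$, we include the lemmas saying that no $|u_{ij}|$ lies in two of these intervals.

Let $\Gamma_{z,k}$ be $\Gamma_z$ together with the literals $|u_{ij}|\notin W_k$ for all $i,j$. There are more intervals than pairs $(i,j)$. So every assignment satisfying the lemmas satisfies some $\Gamma_{z,k}$.

\item Approximating the graph.

Following Newman's approximation of $|x|$~\cite{New}, put $A(U)=\prod_{l=0}^{h+2N^2}(U+2^{-l})$ and
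\[
B_k(U)=\frac{U^{2r}}{U^{2r}+\theta_k^{2r}}\cdot\frac{A(U)^{2r}}{A(U)^{2r}+A(-U)^{2r}} .
\]
Both factors are defined on all of $\R$ and lie in $[0,1]$. If $2\theta_k\le U\le1/2$, some $2^{-l}$ is within a factor $2$ of $U$, whence $|A(-U)|\le A(U)/3$. It follows that, for $|U|\le1/2$ with $|U|\notin W_k$, the value $B_k(U)$ is within $2\cdot4^{-r}$ of $1$ if $U\ge\theta_k$, and of $0$ otherwise.

A signed graph is described by $m=2N^2$ bits. Take the least $r$ with $2\cdot4^{-r}\le1/(100m)$. Under $\Gamma_{z,k}$, the numbers $B_k(\sigma u_{ij})$ then approximate the bits of $H_{\theta_k}$ within $1/(100m)$.

\item Running the test.

By Lemma~\ref{lem:sound}, a \textsf{NAND} circuit of size $L^{O(1)}$ decides whether a signed graph is layered. For each node $g$, inputs included, we need a polynomial $\hat g$ that maps approximate input bits to within $1/100$ of the value of $g$. There are two choices.

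For requirement~1, take the multilinear extension of the function computed at $g$. On $[0,1]^m$ its error is at most the sum of the input errors, and it has degree at most $1$ in each input.

For requirement~2, let $\hat g$ be the corresponding variable at an input. At a gate with arguments $g_1,g_2$, put $\hat g=\psi(1-\hat g_1\hat g_2)$, where $\psi(t)=3t^2-2t^3$. Values stay in $[0,1]$, and errors of at most $1/100$ produce an error of at most $3(2/100)^2<1/100$.

For each $z,k,g$, introduce the atom $\hat g\bigl((B_k(\sigma u_{ij}))_{i,j,\sigma}\bigr)-1/2>0$. At real points satisfying $\Gamma_{z,k}$, its truth value is the value of $g$ on $H_{\theta_k}$. Under this guard we include the clauses saying that these atoms respect the gates, that the output is true, and that the sign vector fits the graph described by the input atoms. They are $\R$-lemmas by Lemma~\ref{lem:layers}.
\end{itemize}

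An assignment satisfying all the lemmas satisfies some $\Gamma_{z,k}$. Its sign vector then fits a layered graph and has $s_1=1$, so it is realisable by Lemma~\ref{lem:sound}.

The length is polynomial in $L$. With the first choice of $\hat g$, the product of the $m$ input denominators is a common denominator, and the degrees are polynomial. With the second, computing numerators and denominators separately gives the required circuits in polynomial time.
\end{proof}

\begin{corollary}
Every $\R$-unsatisfiable clause set with linear atoms has a proof in \LKThp[\R], with general and analytic cuts, whose number of theory calls is polynomial in its bit size. In particular, $\Theta_G$ is refuted by lemmas of polynomial total size when atoms are circuits, but needs size $2^{\Omega(\sqrt n)}$ when they are sums of monomials.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:calls} and Theorems~\ref{th:R} and~\ref{th:lin}.
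\end{proof}

The propositional part of such a proof may still be long.

\subsection{Non-linear inputs}

We do not decide unconditionally whether Theorem~\ref{th:Z} has a real analogue with non-linear inputs and unrestricted atoms. We show that proving one would settle an open problem of complexity theory. Resolution of singularities takes the place of layers. Varieties, divisors and rational functions below are defined over $\Q$, and varieties need not be connected.

\begin{lemma}[Gluing signs]\label{lem:glue}
Let $Y$ be a smooth projective variety, $D$ a divisor on $Y$, and $\mathcal U$ a finite family of disjoint compact subsets of $Y(\R)$. For each $U\in\mathcal U$, let $f_U$ be a rational function that is an equation of $D$ on a Zariski open set $Y_U\supseteq U$. Then some rational function $q$ has the sign of $f_U$ on each $U$, outside a nowhere dense Zariski closed set.
\end{lemma}
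\begin{proof}
Define $Y\setminus Y_U$ by forms $F_j$ of a common degree $e$ in the homogeneous coordinates $X_i$, and put $h_U=\sum_jF_j^2/(\sum_iX_i^2)^e$. This function is regular on $Y(\R)$ and vanishes there exactly outside $Y_U$.

The quotient $f_{U'}/f_U$ is regular on $Y_U\cap Y_{U'}$. If $h$ is a continuous semi-algebraic function on a locally closed semi-algebraic set, and $g$ is one on $\{h\ne0\}$, then $h^Mg$ extends continuously by $0$ for large $M$~\cite[Prop.~2.6.4]{BCR}. So, for large $M$, every $h_{U'}^{2M}f_{U'}/f_U$ is bounded on $U$.

By the Stone--Weierstrass theorem, there are regular functions $w_U$ on $Y(\R)$, with rational coefficients, that are arbitrarily close to $1$ on $U$ and to $0$ on the other members of $\mathcal U$. Put $q=\sum_Uw_U^2h_U^{2M}f_U$. On $U$, the term $w_U^2h_U^{2M}$ of $q/f_U$ is bounded away from $0$, and the other terms are arbitrarily small.
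\end{proof}

\begin{theorem}\label{th:barrier}
Assume $\PSPACE\subseteq\NPpoly$. Then any polynomials $p_1,\ldots,p_N\in\Z[x_1,\ldots,x_n]$ of total bit size $L$, written as sums of monomials with exponents in unary, have a complete set of $\R$-lemmas of length $L^{O(1)}$. No bound on the new polynomials is claimed.
\end{theorem}
\begin{proof}
Call a pair $b\in\{-1,0,1\}^N$, $A\in\{0,1\}^{N\times n}$ \emph{good} if the sign vector $(b_i\prod_k\sigma_k^{A_{ik}})_i$ is realisable for every $\sigma\in\{\pm1\}^n$. The existential theory of the reals is in $\PSPACE$~\cite{Can}, and hence so is goodness. By the assumption, there is a CNF $\Psi(b,A,y)$ of length $L^{O(1)}$ such that $(b,A)$ is good exactly when $\Psi(b,A,y)$ holds for some bits $y$.

We construct closed subvarieties $\mathbb A^n=X_n\supseteq\cdots\supseteq X_{-1}=\emptyset$ with $\dim X_d\le d$. The real points of $X_d$ are the zeros of one polynomial $f_d$, a sum of squares. With the lemmas $f_n=0$ and $f_{-1}\ne0$, every assignment satisfies some guard $f_d=0\wedge f_{d-1}\ne0$. Given $X_d$, we now define $X_{d-1}$ and the lemmas under this guard.

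\begin{itemize}
\item Normal crossings.

By Hironaka's theorem~\cite{Hir}, the union of the $d$-dimensional components of $X_d$ is birational to a smooth projective $Y$ on which the zeros and poles of the $p_i$ lie in a divisor with simple normal crossings. On a component where $p_i$ is identically zero, we use the function $1$ in its place and put $b_i=0$ below.

Blow up the $d$-fold intersections of components of the divisor, then the strict transforms of the $(d-1)$-fold intersections, and so on down to the $2$-fold ones. The centres within each round are smooth and disjoint. We may thus assume that the divisor is $E_1+\cdots+E_d$ with each $E_k$ smooth, though possibly empty or disconnected: one $E_k$ comes from each round, and one from the original components.

Each real point of $Y$ has a Zariski neighbourhood on which $E_k$ has an equation $t_k$ and $p_i$ is a unit times $\prod_kt_k^{m_{ik}}$. If $E_k$ misses the point, we take $t_k=1$ and $m_{ik}=0$. On a smaller Euclidean neighbourhood, which we call a \emph{chart}, the units have constant signs $b_i$. Put $A_{ik}=m_{ik}\bmod2$ for $k\le d$, and $A_{ik}=0$ otherwise. The $t_k$ that vanish at the point are part of a coordinate system, so they take every combination of non-zero signs on non-empty open sets. Hence $(b,A)$ is good. Fix a witness $y$ for it.

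\item Atoms.

The compact manifold $Y(\R)$ has dimension $d$, or is empty. So there are $d+1$ finite families of compact sets, disjoint within each family and each contained in a chart, whose interiors cover $Y(\R)$. To obtain them, take a fine triangulation, shrink slightly the open stars of its barycentric subdivision, and group them by the dimension of the original simplex. Assign a chart to each of these sets.

For each family $\mathcal U$, Stone--Weierstrass gives a regular function $g_{\mathcal U}$ on $Y(\R)$ that is negative outside $\bigcup\mathcal U$. We can choose these so that some $g_{\mathcal U}$ is positive at each point.

For each $\mathcal U$, Lemma~\ref{lem:glue} gives rational functions with the following signs on every $U\in\mathcal U$:
\begin{itemize}
\item[--] one function for each bit of $(b,A,y)$, whose sign is that bit (take $D=0$);
\item[--] $T_k$, with the sign of $t_k$ (take $D=E_k$);
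\item[--] $Q_{i,k}$, with the sign of $\prod_{j\le k}t_j^{m_{ij}}$ (take for $D$ the part of the divisor of $p_i$ supported on $E_1\cup\cdots\cup E_k$).
\end{itemize}
Put $Q_{i,0}=1$, and write all these functions as fractions in $x_1,\ldots,x_n$.

\item Lemmas.

Let $X_{d-1}$ contain the smaller components of $X_d$, and enough of the others for the following to hold. The set $X_d\setminus X_{d-1}$ is identified with an open subset of $Y$ that avoids the $E_k$, the exceptional sets of Lemma~\ref{lem:glue} and the zeros of all denominators. This is possible with $\dim X_{d-1}<d$.

Under the guard $f_d=0\wedge f_{d-1}\ne0$, include the clause $\bigvee_{\mathcal U}g_{\mathcal U}>0$. Under the further guard $g_{\mathcal U}>0$, include $\Psi$ on the atoms for the bits, and the clauses expressing
\[
\sgn Q_{i,k}=\sgn Q_{i,k-1}\cdot(\sgn T_k)^{A_{ik}},\qquad \sgn p_i=b_i\cdot\sgn Q_{i,d}.
\]
Here $\sgn Q_{i,0}=1$, and each other new function $F$ has sign $1$ or $-1$ according to the atom $F>0$. All these clauses are $\R$-lemmas by construction, and each relation involves a bounded number of atoms.
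\end{itemize}

The total length is $L^{O(1)}$. An assignment satisfying the lemmas satisfies the guards of some $d$ and $\mathcal U$. Its bits then describe a good pair $(b,A)$, and its sign vector is $(b_i\prod_k\sigma_k^{A_{ik}})_i$ for some $\sigma$. This vector is realisable.
\end{proof}

\begin{corollary}
If some family of $\R$-unsatisfiable clause sets, written as in Theorem~\ref{th:barrier}, needs superpolynomially many $\R$-lemmas with unrestricted polynomial atoms, then $\PSPACE\not\subseteq\NPpoly$.
\end{corollary}

\begin{remark}
The conclusion of Theorem~\ref{th:barrier} would itself have a consequence in complexity theory. The existential theory of the reals reduces to the solvability of systems of equations of the forms $x_i+x_j=x_k$, $x_ix_j=x_k$ and $x_i=1$. A complete set of polynomial length for all these polynomials in $n$ variables, taken as advice, would put that theory in $\NPpoly$.
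\end{remark}

\end{document}
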